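\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\operatorname{KL}\left(#1\,\|\,#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the limitations of sample-wise\\ information-theoretic generalization bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned hypothesis can be independent of each training example and still have a large generalization gap half of the time.
This theorem of Harutyunyan, Ver Steeg, and Galstyan rules out sample-wise PAC-Bayes, single-draw, and expected squared generalization gap bounds.
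Its original proof uses random partitions, an asymptotic covariance estimate, and a concentration argument.
We prove it in a few lines from the fact that $n-1$ homogeneous linear equations in $n$ unknowns have a nonzero solution.
The new counterexample is deterministic, works for every sample size, and has no error terms.
Variants of it give the optimal probability in the theorem and show that the square root in the known pairwise information bound is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}
Information-theoretic generalization bounds control overfitting through the dependence between a learned hypothesis and its training data.
\citet{xu2017} bound the expected generalization gap using the mutual information with the whole training set, and \citet{bu2020} show that it is enough to measure information with one example at a time.
Bounds of the second kind, called \emph{sample-wise}, can be far smaller, so one would like to have them for the tails and higher moments of the gap as well.

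\citet{harutyunyan2022} show that this is impossible; their result is also Theorem~5.3.1 of the dissertation of \citet{harutyunyan2023}.
Their learner hides the training set as one block of a random partition of a large binary cube, and the loss of an example is the parity of its block.
The analysis sets aside training sets with repeated examples, counts partitions, proves that parities of distinct blocks are nearly uncorrelated, and applies Chebyshev's inequality as the dimension grows.
In this paper we give a different construction, for which none of these steps is needed.

\subsection{Preliminaries}
A training set $S=(Z_1,\ldots,Z_n)$ consists of independent draws from a distribution $P_Z$ on $\ZZ$.
A learning algorithm is a kernel $Q_{W|S}$ from $\ZZ^n$ to a hypothesis space $\WW$.
Its output is $W$, with marginal law $P_W$.
For a loss $\ell:\WW\times\ZZ\to[0,1]$, the population and empirical risks are
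\[
R(w)=\E_{Z\sim P_Z}[\ell(w,Z)],\qquad r_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),
\]
and the generalization gap is $R(W)-r_S(W)$.
Single-draw bounds concern the tails of the gap, while PAC-Bayes bounds concern the tails of its conditional mean given $S$.
We write $[n]=\{1,\ldots,n\}$, $\F_q$ for the field with $q$ elements, and $\ip{v}{z}=\sum_j v_jz_j\in\F_q$ for $v,z\in\F_q^n$.
Logarithms are natural.

\subsection{Our contributions}
Section~\ref{sec:counterexample} contains the complete new proof, which uses no outside result beyond elementary linear algebra.
The later sections are supplements.
Section~\ref{sec:implications} recovers the consequences for other sample-wise bounds and finds the best possible probability in the theorem.
Section~\ref{sec:pairs} addresses a question of \citet{harutyunyan2022} about information in pairs of examples.

\section{A counterexample}\label{sec:counterexample}
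\begin{theorem}\label{thm:main}
For every $n\ge1$ there are finite spaces $\ZZ$ and $\WW$, a distribution $P_Z$, a deterministic algorithm $Q_{W|S}$, and a loss $\ell:\WW\times\ZZ\to\{0,1\}$ with the following properties:
\begin{itemize}
\item[(a)] $\KL{Q_{W|S=s}}{P_W}\ge n-1$ for every training set $s$;
\item[(b)] $W$ is independent of $Z_i$ for every $i\in[n]$;
\item[(c)] $\E[R(W)-r_S(W)]=0$;
\item[(d)] $P\left(R(W)-r_S(W)=\frac12\right)=\frac12$.
\end{itemize}
\end{theorem}

This contains the theorem of \citet{harutyunyan2022}.
That statement takes $n$ to be a power of two, allows randomized algorithms, asks for (a) with probability at least $1-\delta$ for a given $\delta>0$, and asks in (d) for a gap of at least $1/4$ with probability at least $1/2$.

We keep the aim of the original construction, which is to give all training examples the same loss without revealing any one of them.
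To achieve it, the learner outputs the differences between the examples.
These determine the training set up to a uniformly random translation.
They also suffice to find a nonzero linear function that is constant on the training set, and this function is the loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_Z$ be uniform on $\ZZ=\F_2^n$, let $\WW=\ZZ^{n-1}$, and let the algorithm output
\[
W=(Z_2-Z_1,\ \ldots,\ Z_n-Z_1).
\]
Each $w\in\WW$ is a list of $n-1$ vectors in an $n$-dimensional space, so we can fix a nonzero $v_w\in\F_2^n$ orthogonal to all of them.
Define
\[
\ell(w,z)=\ip{v_w}{z}\in\{0,1\}.
\]

\medskip\noindent\textbf{(a) and (b).}
Fix $i\in[n]$.
From $W$ and $Z_i$ we can recover $Z_1$, and then all of $S$.
Thus $S\mapsto(W,Z_i)$ is a bijection between the equally large sets $\ZZ^n$ and $\WW\times\ZZ$, and $(W,Z_i)$ is uniform on $\WW\times\ZZ$.
This proves (b).
Since $Q_{W|S=s}$ is a point mass and $P_W$ is uniform,
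\[
\KL{Q_{W|S=s}}{P_W}=\log|\WW|=n(n-1)\log2\ge n-1,
\]
where the inequality is trivial for $n=1$ and follows from $2\log 2>1$ for $n\ge2$.

\medskip\noindent\textbf{(c) and (d).}
A nonzero linear function on $\F_2^n$ equals $1$ on exactly half of the space, so $R(w)=1/2$ for every $w$.
As $\ip{v_W}{Z_k-Z_1}=0$ for all $k$, the training losses coincide, and $r_S(W)=\ell(W,Z_1)$.
By (b), $Z_1$ is uniform given $W$, so this is a fair bit.
Hence the gap equals $1/2$ or $-1/2$, each with probability $1/2$.
\end{proof}

\section{Implications for other bounds}\label{sec:implications}
The impossibility results follow by the reasoning of \citet{harutyunyan2022}.
By (b), any divergence between $P_{W|Z_i}$ and $P_W$ is zero, yet the squared gap is always $1/4$.
These divergences therefore cannot give an expected squared gap bound or a single-draw bound that tends to zero with $n$ when they vanish.
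Our algorithm is deterministic, so the gap equals its conditional mean given $S$, and the same conclusion holds for PAC-Bayes bounds.

Next, take the setting of \citet{steinke2020}, where a fair bit $J_i$ selects $Z_i$ from a pair $\tilde Z_i$ of independent examples.
The bit and the unselected example are jointly independent of $(W,Z_i)$.
Together with (b), this makes $W$, $\tilde Z_i$, and $J_i$ mutually independent.
Writing $\ell(W,\tilde Z_i)$ for the pair of losses, we get
\[
I(W;J_i\mid\tilde Z_i)=I(\ell(W,\tilde Z_i);J_i\mid\tilde Z_i)=I(\ell(W,\tilde Z_i);J_i)=0,
\]
so the limitation extends to these three quantities.

One may ask exactly how much property (b) does say about the tail of the gap.
Changing the field in our construction shows that Markov's inequality gives the sharp answer at a dense set of thresholds.

\begin{proposition}\label{prop:tail}
Let $n\ge1$ and $t\in(0,1)$.
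If the loss takes values in $[0,1]$ and $W$ is independent of each $Z_i$, then
\[
P\left(R(W)-r_S(W)\ge t\right)\le1-t.
\]
If $t=a/q$ for an integer $a$ and a prime power $q$, then equality is attained by a deterministic algorithm on finite spaces, with a binary loss, that satisfies (a)--(c).
\end{proposition}

In particular, at the original threshold $t=1/4$ the probability $1/2$ can be raised to $3/4$, and no further.
The proof is in Appendix~\ref{app:tail}.

\section{The case of pairs}\label{sec:pairs}
Information in pairs of examples does control the second moment of the gap.
For losses in $[0,1]$, \citet[Theorem~5.5.1]{harutyunyan2023} states that
\begin{equation}\label{eq:pairs}
\E\left[(R(W)-r_S(W))^2\right]\le\frac1n+\frac1{n^2}\sum_{i\ne k}\sqrt{2I(W;Z_i,Z_k)}.
\end{equation}
\citet{harutyunyan2022} observe that the corresponding bound with $I(W;S)$ has no square root, and they leave open whether \eqref{eq:pairs} can be improved.
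Running a version of our learner with a small probability shows that the square root has to stay.

\begin{proposition}\label{prop:pairs}
For every $n\ge2$ and $\epsilon\in[0,1]$ there are a learning problem on finite spaces, with a binary loss, and an algorithm such that $I(W;Z_i,Z_k)\le2\epsilon^2$ for all $i\ne k$, while
\[
\E\left[(R(W)-r_S(W))^2\right]=\frac\epsilon4+\frac{1-\epsilon}{4n}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:pairs}.
Suppose that \eqref{eq:pairs} remains valid with $1/n$ replaced by a sequence tending to zero and $\sqrt{2x}$ replaced by a nondecreasing function $\phi(x)$ that does not depend on $n$.
Letting $n\to\infty$ in Proposition~\ref{prop:pairs} gives $\phi(2\epsilon^2)\ge\epsilon/4$, that is, $\phi(x)\ge\frac18\sqrt{2x}$ for all $x\in[0,2]$.

\section{Related work}
\paragraph{Limitations of sample-wise bounds.}
The closest work is that of \citet{harutyunyan2022} and \citet{harutyunyan2023}, whose proof is the only earlier one we know of the theorem.
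The statement, the use of a parity loss, and the plan of equalizing the training losses while keeping the population risk near $1/2$ are theirs.
They also note that their hypothesis and one example together determine the training set.
Their argument ends with the event that $R(W)\in[1/4,3/4]$ and $r_S(W)\in\{0,1\}$, which controls the absolute value of the gap.
Here the law of the gap is exact, so the one-sided claim is immediate.
More recently, \citet{frey2026} prove a related but different impossibility result.
It concerns PAC-Bayes bounds that are built from blocks of examples and depend logarithmically on the failure probability.

\paragraph{Other precedents.}
Learners whose gap is $\pm1/2$ with mean zero have been used to separate generalization in expectation from concentration; see \citet{alabdulmohsin2017}.
The step that gives (b), masking by a uniform group element, is the principle of the one-time pad \citep{shannon1949}.

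\section{Conclusion}
The limitation of sample-wise bounds comes down to a geometric fact: any $n$ points of $\F_2^n$ lie on an affine hyperplane, and its direction can be chosen from their differences alone.
The direction reveals nothing about a single example, yet it splits the space into two equal halves with the entire training set on one side.
Like the original counterexample, this learner is artificial, and it leaves room for sample-wise tail bounds under further assumptions on the algorithm.

\appendix
\section{Proofs}
The two proofs below concern only the supplementary propositions.

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}
\begin{proof}
Condition on $W$ and put $\rho=R(W)$.
Independence gives $\E[1-r_S(W)\mid W]=1-\rho$.
If $\rho<t$, the gap cannot reach $t$.
If $\rho\ge t$, Markov's inequality gives
\[
P\left(1-r_S(W)\ge1-\rho+t\;\middle|\;W\right)\le\frac{1-\rho}{1-\rho+t}=1-\frac{t}{1-\rho+t}\le1-t.
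\]
Averaging over $W$ proves the inequality.

For equality, repeat the construction of Theorem~\ref{thm:main} over $\F_q$.
Fix a set $A\subset\F_q$ of size $a$ and let $\ell(w,z)=\mathbf 1\{\ip{v_w}{z}\in A\}$.
The same bijection proves (a) and (b), with divergence $n(n-1)\log q$.
A nonzero linear function of a uniform vector is uniform on $\F_q$.
Hence $R(w)=t$ for every $w$, and $r_S(W)=\ell(W,Z_1)$ is a Bernoulli variable with mean $t$.
The gap therefore has mean zero and equals $t$ with probability $1-t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}}\label{app:pairs}
\begin{proof}
Let $P_Z$ be uniform on $\F_2^n$, let $\WW=\F_2^n\setminus\{0\}$, and let $\ell(w,z)=\ip{w}{z}$, so that $R(w)=1/2$.
Write $\pi$ for the uniform law on $\WW$.
Given $S$, draw $V$ uniformly from the nonzero vectors orthogonal to all the differences $Z_j-Z_1$.
Using an independent coin, output $W=V$ with probability $\epsilon$, and otherwise output an independent draw from $\pi$.

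In the first case the training losses coincide, and the squared gap is $1/4$.
In the second they are independent fair bits, and the expected squared gap is $1/(4n)$.
This gives the stated second moment.

Now fix $i\ne k$ and let $\Delta=Z_i-Z_k$.
The pair $(V,\Delta)$ is generated from the differences alone, so it is independent of $Z_i$ by the proof of Theorem~\ref{thm:main}.
The law of $V$ given $(Z_i,Z_k)$ is thus $\mu_\Delta$, where $\mu_x$ denotes the law of $V$ given $\Delta=x$.

We claim that $\mu_x$ is uniform on $x^\perp\setminus\{0\}$.
It is supported there by construction.
For an invertible matrix $M$, replacing every $Z_j$ by $MZ_j$ preserves the law of $S$ and transforms the set of admissible vectors by $M^{-\top}$.
Hence $(M^{-\top}V,M\Delta)$ has the same law as $(V,\Delta)$.
Given $v,v'\in x^\perp\setminus\{0\}$, both hyperplanes $v^\perp$ and $(v')^\perp$ contain $x$.
By extending bases, we can choose $M$ that fixes $x$ and maps the first hyperplane onto the second.
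Over $\F_2$ a hyperplane has a unique nonzero normal, so $M^{-\top}v=v'$.
It follows that $\mu_x(v)=\mu_x(v')$, as claimed.

The support of $\mu_x$ has at least $2^{n-1}-1$ elements, so for $n\ge2$,
\[
\chi^2(\mu_x\,\|\,\pi)=\sum_{w\in\WW}\frac{(\mu_x(w)-\pi(w))^2}{\pi(w)}\le\frac{2^n-1}{2^{n-1}-1}-1\le2.
\]
Finally, $P_{W|Z_i,Z_k}=\pi+\epsilon(\mu_\Delta-\pi)$, and therefore
\[
I(W;Z_i,Z_k)\le\E\left[\KL{P_{W|Z_i,Z_k}}{\pi}\right]
\le\E\left[\chi^2(P_{W|Z_i,Z_k}\,\|\,\pi)\right]
=\epsilon^2\,\E\left[\chi^2(\mu_\Delta\,\|\,\pi)\right]\le2\epsilon^2.
\]
The two sides of the first inequality differ by $\KL{P_W}{\pi}\ge0$, and the second inequality follows from $\log u\le u-1$.
\end{proof}

\end{document}
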